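\documentclass[twoside]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\qed}{\hfill$\blacksquare$}
\newenvironment{proof}{\noindent{\sc Proof.}}{\qed\medskip}

\def\RR{{\mathbb R}}
\def\XX{{\mathbb X}}
\def\YY{{\mathbb Y}}
\def\PP{{\mathcal P}}
\def\BB{{\mathcal B}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\gap}{gap}

\title{The rate of convergence of fictitious play in potential games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Problems of routing, distributed control and multi-agent learning are often modelled by potential games, and fictitious play is the oldest rule for learning an equilibrium.
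Monderer and Shapley proved in 1996 that it approaches equilibrium in every finite potential game.
We determine the worst case asymptotic rate for this discrete time process.
After $n$ rounds the Nash gap is $O(\log n/n)$ for two players, and $O((\log n/n)^{2/3})$ for three or more players.
No assumption of genericity is made, and ties may be broken arbitrarily.
Both estimates are sharp, including the logarithms.
The first is attained in a $5\times 5$ game, without ties, for an open set of priors.
The upper bounds are proved by treating the play as a sequence of Leja points and applying a Tauberian argument.
For the second lower bound we prescribe the play and then construct the game.
\end{abstract}

\section{Introduction}\label{sec:intro}

In many systems with several agents, the incentives of all the agents are described by one function.
Drivers who choose routes in a congested network, transmitters that choose channels, and learning agents who share a reward all gain exactly when a common \emph{potential} increases \cite{MS96b}.
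The classical model of how such agents adapt is Brown's \emph{fictitious play} \cite{Brown}: in every round, each player chooses a best reply to the empirical frequencies of the past actions of the others.
Progress is measured by the \emph{Nash gap}, the largest amount that one player could gain by deviating from these frequencies.

Monderer and Shapley \cite{MS96a,MS96b} proved that the Nash gap tends to $0$ in every finite weighted potential game.
How fast it does so has remained open; the lack of a general estimate is pointed out, for example, in \cite{SK,PPSC}.
The potential is not concave, the equilibria need not be isolated, and the frequencies need not have a limit.

In this paper we show that the answer is $\log n/n$ for two players and $(\log n/n)^{2/3}$ for any larger number of players.
Our approach comes from the work of Cloninger and Mhaskar \cite{CM} on Leja points on graphs.
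Fictitious play is a Leja sequence on the finite set of action profiles, and the potential of the game is the corresponding energy.
We take two ideas from \cite{CM}.
One is to estimate the energy, to deduce a bound for Ces\`aro means, and to remove the averaging by a Tauberian argument.
The other is to reverse the usual order of things: one prescribes the object that is to be extremal, and modifies the kernel until it is.
The first idea leads to our upper bounds, and the second to the lower bound for three players.

\subsection{Related work}\label{sec:related}

Robinson \cite{Robinson} proved that fictitious play converges in two player zero-sum games.
The rate in that class has been studied intensively.
Daskalakis and Pan \cite{DP} used adversarial tie-breaking to show that it can be slower than Karlin's conjectured $n^{-1/2}$, and more recent lower bounds are given in \cite{Wang,ALW}.

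For potential games, let $x_n$ be the profile of empirical frequencies after $n$ rounds.
The argument of \cite{MS96a} shows that
\begin{equation}\label{eq:MS}
\sum_{n=1}^\infty \frac{\gap(x_n)}{n}<\infty .
\end{equation}
This gives a bound of order $1/\log n$ for the smallest of the first $n$ gaps, and no rate for $\gap(x_n)$ itself.
We are not aware of a published proof of a polynomial rate valid for all potential games, even with two players.
In \cite[Theorem~2.9]{PPSC}, the theorem of Monderer and Shapley is quoted as giving an eventual rate $1/n$.
The example in Section~\ref{sec:motivating} shows that this rate does not hold in general.

Harris \cite{Harris} studied fictitious play in continuous time, and conjectured the rate $1/t$ for weighted potential games, with a constant depending on the play.
Swenson and Kar \cite{SK} and Swenson, Murray and Kar \cite{SMK} proved this rate for regular potential games and almost every initial condition.
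We also allow the constant to depend on the play, but we work in discrete time only.
Our lower bounds show that the rate $1/t$ does not carry over to this setting.

A different question is how long the initial phase may last as a function of the description of the game.
It can be exponentially long, or worse \cite{BFH,PPSC,APPS}.
These results concern the size of the constants in our estimates, rather than the order of decay in a fixed game.

Leja points were introduced in complex potential theory \cite{Leja}.
In \cite{CM} they are used for numerical integration on a graph, with a conditionally positive semi-definite kernel whose equilibrium measure has full support.
The same recursion is known as herding, and is the Frank--Wolfe method with step $1/(n+1)$ \cite{BLO}.
In these works the energy is a convex quadratic function to be minimized, and each greedy choice is compared with one fixed minimizer.
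No such measure is available for a game.
We therefore follow the plan of \cite{CM}, but use none of its estimates.

Two further tools have well known sources.
Lemma~\ref{lem:loja} is an inequality of \L ojasiewicz type, and its proof uses the curve of points with the smallest gradient on each level set, as in Kurdyka \cite{Kurdyka}.
The halving of level sets in Lemma~\ref{lem:tauber} is modelled on the proof of the John--Nirenberg inequality \cite{JN}.

\subsection{Motivating Example}\label{sec:motivating}

Two players choose from the actions $1,\dots,5$.
When they choose $i$ and $j$, both receive $B(i,j)$, where
\begin{equation}\label{eq:B}
B=\begin{pmatrix}
0&0&0&1&-3\\
0&-16&16&3&-5\\
0&16&-16&-9&7\\
1&3&-9&-6&2\\
-3&-5&7&2&-6
\end{pmatrix}.
\end{equation}
Let both priors be close to $p=(3/8,1/8,0,1/2,0)$.
Then the best reply is unique in every round, and it is the same for both players.
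They play $1,1,1$, and then the blocks
\begin{equation}\label{eq:blocks}
4,\quad \underbrace{2,3,\ \dots,\ 2,3}_{N+2\ \text{pairs}},\quad 5,\quad \underbrace{1,\ \dots,\ 1}_{6N+14\ \text{times}},
\qquad N=4,\ 56,\ 524,\ \dots,
\end{equation}
where $N$ is the round in which the block starts, and is followed by $9N+20$.

Each of the actions $4$ and $5$ is a best reply once in every block.
The equal mixture of the two, however, is always worse than a best reply by a fixed amount.
After $n$ rounds this mixture has received a weight of order $\log n/n$, and so the Nash gap is at least of this order.
We will see that nothing worse can happen with two players.

\subsection{Outline of the paper}\label{sec:outline}

The results are stated in Section~\ref{sec:main}, first for games and then for Leja points.
Section~\ref{sec:constructions} contains three constructions, which together turn a prescribed path into a fictitious play.
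The two examples that give the lower bounds are verified in Section~\ref{sec:examples}.
The upper bounds are proved in Section~\ref{sec:proofs}.

\section{Main theorems}\label{sec:main}

After fixing the notation in Section~\ref{sec:notation}, we state the results on games in Section~\ref{sec:games}.
The upper bounds are special cases of Theorem~\ref{theo:leja} in Section~\ref{sec:leja}.

\subsection{Notation}\label{sec:notation}

A measure on a finite set $\XX$ is identified with a vector in $\RR^\XX$.
We write $\PP(\XX)$, or just $\PP$, for the set of probability measures, and $\delta_x$ for the unit mass at $x$.
The symbol $\one_E$ is $1$ if the statement $E$ is true, and $0$ otherwise, and $t_+=\max(t,0)$.

The letters $c,c_1,c_2,\dots$ denote positive constants.
They may depend on the game or polynomial and on the infinite sequence under consideration, but not on the indices of its terms.
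The value of $c$ may change from one occurrence to the next.

\subsection{Potential games}\label{sec:games}

A finite game has $m\ge2$ players, finite action sets $A_1,\dots,A_m$, and payoffs $u_i:\prod_jA_j\to\RR$.
Functions on $\prod_j A_j$ are extended multilinearly to mixed profiles $x=(x^1,\dots,x^m)\in\prod_j\PP(A_j)$, and $x^{-i}$ is the profile with $x^i$ omitted.
The game is a \emph{weighted potential game} if there are a function $\Phi$ on $\prod_jA_j$ and weights $w_i>0$ such that
\[
u_i(a,x^{-i})-u_i(a',x^{-i})=w_i\left(\Phi(a,x^{-i})-\Phi(a',x^{-i})\right)
\]
for all $i$, all $a,a'\in A_i$ and all $x$.
It has \emph{identical interests} if $u_1=\dots=u_m=\Phi$.
The Nash gap is
\[
\gap(x)=\max_{1\le i\le m}\ \max_{a\in A_i}\left(u_i(a,x^{-i})-u_i(x)\right).
\]
Thus, $x$ is an $\varepsilon$-equilibrium if and only if $\gap(x)\le\varepsilon$.

\begin{definition}\label{def:fp}
A \textbf{fictitious play} is a sequence $\{x_n\}_{n=1}^\infty$ of mixed profiles, with an arbitrary prior $x_1$, such that for all $n\ge1$ and all $i$,
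\[
x^i_{n+1}=\frac{nx_n^i+\delta_{a_n^i}}{n+1},\qquad\text{where $a_n^i$ maximizes $u_i(\cdot,x_n^{-i})$ on $A_i$.}
\]
\end{definition}

\begin{theorem}\label{theo:upper}
Let $\{x_n\}$ be a fictitious play in a finite weighted potential game.

\noindent{\rm (a)} For $n\ge2$,
\[
\gap(x_n)\le c\left(\frac{\log n}{n}\right)^{2/3},\qquad
\frac1n\sum_{k=n}^{2n}\gap(x_k)\le c\,\frac{\log n}{n}.
\]
{\rm (b)} If $m=2$, or more generally if $\Phi$ is a sum of functions each depending on the actions of at most two players, then for $n\ge2$,
\[
\gap(x_n)\le c\,\frac{\log n}{n}.
\]
\end{theorem}

\begin{theorem}\label{theo:lower}
{\rm (a)} In the game \eqref{eq:B}, let $\|x_1^i-p\|_1<1/200$ for $i=1,2$.
Then no tie ever occurs, the sequence $\{x_n\}$ has no limit, and
\[
\gap(x_n)\ge \frac{2(\log_9n-2)}{n},\qquad n\ge1.
\]
{\rm (b)} For every $m\ge3$, there are an $m$ player game with identical interests and a fictitious play in this game, with a pure prior, such that
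\[
\limsup_{n\to\infty}\left(\frac{n}{\log n}\right)^{2/3}\gap(x_n)>0.
\]
\end{theorem}

\begin{rem}\label{rem:constant}
{\rm
The constants in Theorem~\ref{theo:upper} have to depend on the play.
Let two players choose from $\{0,1\}$, and let both receive the product of their actions.
Starting from $(0,0)$, they may play $0$ in the rounds $n<N$ and $1$ ever after.
Then $\gap(x_{2N})=1/4$, and $N$ is arbitrary.
\qed}
\end{rem}

\begin{rem}\label{rem:ties}
{\rm
The play in Theorem~\ref{theo:lower}(b) uses the freedom to break ties, as does the play in \cite{DP}.
We do not know whether the same order is attained without ties.
\qed}
\end{rem}

\subsection{Leja points}\label{sec:leja}

Let $\XX$ be a finite set, and let $P$ be a real polynomial on $\RR^\XX$, which we call the \emph{energy}.
As is usual for games, the energy is to be maximized.
For $x\in\XX$ and $\mu,\nu\in\PP$, we write
\begin{equation}\label{eq:Ug}
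U(x,\nu)=\frac{\partial P}{\partial \nu(x)}(\nu),\qquad
U(\mu,\nu)=\sum_{x\in\XX}\mu(x)U(x,\nu),\qquad
g(\nu)=\max_{x\in\XX}U(x,\nu)-U(\nu,\nu).
\end{equation}
The function $g$ is non-negative and Lipschitz continuous on $\PP$.
It vanishes exactly when $U(\cdot,\nu)$ is maximal on the support of $\nu$, which is Frostman's condition in potential theory.
Both $g$ and the differences $U(x,\nu)-U(y,\nu)$ depend only on the restriction of $P$ to $\PP$.

\begin{definition}\label{def:leja}
Let $\sigma_1\in\PP$, let $a_1,a_2,\ldots\in\XX$, and put $\sigma_{n+1}=(n\sigma_n+\delta_{a_n})/(n+1)$.
We call $\{a_n\}$ an \textbf{almost Leja sequence} for $P$, with initial measure $\sigma_1$, if for some $K\ge0$,
\begin{equation}\label{eq:almost}
U(a_n,\sigma_n)\ge\max_{x\in\XX}U(x,\sigma_n)-\frac Kn,\qquad n\ge1.
\end{equation}
If this holds with $K=0$, we call it a \textbf{Leja sequence}.
\end{definition}

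\begin{example}\label{ex:graph}
{\rm
Let $G$ be a symmetric matrix, and $P(\nu)=-\nu^\intercal G\nu$.
The Leja sequences with $\sigma_1=\delta_{a_0}$ are those defined in \cite{CM}, except that $G$ may now be indefinite.
\qed}
\end{example}

\begin{example}\label{ex:game}
{\rm
Given a weighted potential game, let $\XX=\prod_iA_i$ and $P(\nu)=\Phi(\nu^1,\dots,\nu^m)$, where the $\nu^i$ are the marginals of $\nu$.
Then $U(a,\nu)=\sum_i\Phi(a^i,\nu^{-i})$ for $a=(a^1,\dots,a^m)\in\XX$, and
\[
g(\nu)=\sum_{i=1}^m\left(\max_{b\in A_i}\Phi(b,\nu^{-i})-\Phi(\nu^1,\dots,\nu^m)\right).
\]
The action profiles of a fictitious play form a Leja sequence with $\sigma_1=x_1^1\otimes\dots\otimes x_1^m$.
The marginals of $\sigma_n$ are the $x_n^i$, and $\gap(x_n)\le(\max_iw_i)\,g(\sigma_n)$.
Under the hypothesis of Theorem~\ref{theo:upper}(b), $P$ agrees on $\PP$ with a polynomial of degree at most $2$.
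\qed}
\end{example}

\begin{theorem}\label{theo:leja}
For every almost Leja sequence for a polynomial $P$, and $n\ge2$,
\begin{equation}\label{eq:lejamain}
g(\sigma_n)\le c\left(\frac{\log n}{n}\right)^{2/3},\qquad
\frac1n\sum_{k=n}^{2n}g(\sigma_k)\le c\,\frac{\log n}{n}.
\end{equation}
If $P$ has degree at most $2$, then $g(\sigma_n)\le c\log n/n$ for $n\ge2$.
\end{theorem}

\begin{rem}\label{rem:alternating}
{\rm
If the players move in turn within a round, each seeing the moves already made, their beliefs differ from $x_n$ by $O(1/n)$.
The play is then an almost Leja sequence, and so Theorem~\ref{theo:upper} holds for this variant as well.
\qed}
\end{rem}

The proof of Theorem~\ref{theo:leja} has three stages.
We show first that $P(\sigma_n)$ is within $O(\log n/n)$ of its limit, which bounds the means of the numbers $ng(\sigma_n)$.
Next, we compare the greedy choices at two times with the empirical measure of the points chosen between these times.
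This shows that $ng(\sigma_n)$ behaves like a convex function of $1/n$, up to a bounded error and an error due to the third derivatives of $P$.
Such a sequence cannot have a tall and narrow peak, and this is our Tauberian condition.
The third derivatives account for the difference between two and three players.

\section{Constructions}\label{sec:constructions}

In this section we start with a sequence and look for a game in which it is played.
We pass from Leja sequences to fictitious play, from almost Leja sequences to Leja sequences, and from paths for a polynomial of any degree to almost Leja sequences for a cubic.

\subsection{Polarization}\label{sec:polar}

\begin{lemma}\label{lem:polar}
Let $m\ge2$, and let $\{a_n\}$ be a Leja sequence for a polynomial $P$ of degree at most $m$.
There is an $m$ player game with identical interests in which $x_n=(\sigma_n,\dots,\sigma_n)$ is a fictitious play, and $\gap(x_n)=g(\sigma_n)/m$.
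\end{lemma}

\begin{proof}
Multiplying each monomial by a power of $\sum_x\nu(x)$, we make $P$ homogeneous of degree $m$ without changing it on $\PP$.
Let $\Phi$ be the symmetric $m$-linear form with $\Phi(\nu,\dots,\nu)=P(\nu)$.
Give every player the action set $\XX$ and the payoff $\Phi$.
Both assertions follow from $m\Phi(\delta_x,\nu,\dots,\nu)=U(x,\nu)$.
\end{proof}

\subsection{Quadratic modification}\label{sec:modification}

In \cite{CM}, a kernel is modified so that a given measure becomes its equilibrium measure.
Here we enlarge the set $\XX$ and add a quadratic form to the energy, so that a given sequence becomes greedy.
The added form records which point is due next, and gives that point a bonus of $K/n$.

\begin{lemma}\label{lem:exact}
Let $m\ge2$, and let $\{a_n\}$ be an almost Leja sequence for a polynomial $P$ of degree at most $m$.
There are a finite set $\YY$, a polynomial $\widetilde P$ on $\RR^\YY$ of degree at most $m$, and a Leja sequence for $\widetilde P$ whose initial measure is a unit mass, such that
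\[
|\widetilde g(\widetilde\sigma_n)-g(\sigma_n)|\le c/n,\qquad n\ge1.
\]
Here the tildes mark the quantities associated with $\widetilde P$ and the new sequence.
\end{lemma}

\begin{proof}
Let $K$ be as in \eqref{eq:almost}.
Put $S=\{0,1\}\times\XX$, write $[s]$ for the second component of $s\in S$, and let $s_n=(n\bmod 2,\,a_n)$.
Note that $s_{n+1}\ne s_n$.
The set $\YY$ consists of one point $o$ and all the triples $(x,s,s')\in\XX\times S\times S$ with $s\ne s'$.
We define linear maps $\pi,\zeta:\RR^\YY\to\RR^\XX$ and $\xi:\RR^\YY\to\RR^S$ by
\[
\begin{aligned}
\pi\delta_{(x,s,s')}&=\delta_x,\qquad & \zeta\delta_{(x,s,s')}&=\delta_x-\delta_{[s]},\qquad & \xi\delta_{(x,s,s')}&=\delta_{s'}-\delta_s,\\
\pi\delta_o&=\sigma_1, & \zeta\delta_o&=0, & \xi\delta_o&=\delta_{s_1},
\end{aligned}
\]
and we set
\[
\widetilde P(\nu)=P(\pi\nu)+K\sum_{s\in S}(\xi\nu)(s)\,(\zeta\nu)([s])-K\sum_{s\in S}(\xi\nu)(s)^2 .
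\]
Let $\widetilde\sigma_1=\delta_o$ and $\widetilde a_n=(a_n,s_n,s_{n+1})$.
By induction,
\[
\pi\widetilde\sigma_n=\sigma_n,\qquad \zeta\widetilde\sigma_n=0,\qquad \xi\widetilde\sigma_n=\delta_{s_n}/n .
\]
Therefore $\widetilde U(o,\widetilde\sigma_n)=U(\sigma_1,\sigma_n)$, and
\begin{equation}\label{eq:tildeU}
\widetilde U((x,s,s'),\widetilde\sigma_n)
=\left\{U(x,\sigma_n)+\frac Kn\one_{x=a_n}\right\}
+\frac Kn\Big\{2\cdot\one_{s=s_n}-\one_{[s]=a_n}-2\cdot\one_{s'=s_n}\Big\}.
\end{equation}
By \eqref{eq:almost}, the expression in the first braces is maximal at $x=a_n$, where it is at least $\max_xU(x,\sigma_n)\ge U(\sigma_1,\sigma_n)$.
The expression in the second braces equals $1$ if $s=s_n$, and is at most $0$ otherwise.
So $\widetilde a_n$ maximizes $\widetilde U(\cdot,\widetilde\sigma_n)$ on $\YY$.

Finally, \eqref{eq:tildeU} shows that $|\widetilde U(y,\widetilde\sigma_n)-U(\pi\delta_y,\sigma_n)|\le3K/n$ for every $y\in\YY$.
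Taking the maximum over $y$, and the mean with respect to $\widetilde\sigma_n$, we obtain $|\widetilde g(\widetilde\sigma_n)-g(\sigma_n)|\le6K/n$.
\end{proof}

\subsection{Reduction of the degree}\label{sec:degree}

It is easier to design a path in a box, where the coordinates move independently.
The \emph{moves} of a sequence $\{z_n\}_{n=1}^\infty$ are $b_n=(n+1)z_{n+1}-nz_n$.
We call a real sequence \emph{slow} if it is bounded and $|z_{n+1}-z_n|\le c/n$.
Equivalently, the sequence and its moves are both bounded.
A polynomial in finitely many slow sequences is slow.

Let $\BB=\prod_{i=1}^d[l_i,r_i]$ with $l_i<r_i$, and let $F$ be a polynomial on $\RR^d$.
We denote coordinates by superscripts.
A sequence $\{z_n\}$ is an \emph{admissible path} for $F$ if $z_1$ and all the moves $b_n$ lie in $\BB$, so that all $z_n\in\BB$, and if for all $n$ and $i$,
\begin{equation}\label{eq:admissible}
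b_n^i<r_i\ \Longrightarrow\ \partial_iF(z_n)\le c/n,\qquad\qquad
b_n^i>l_i\ \Longrightarrow\ \partial_iF(z_n)\ge -c/n .
\end{equation}
For $z\in\BB$ we put
\begin{equation}\label{eq:gF}
g_F(z)=\sum_{i=1}^d\ \max_{l_i\le t\le r_i}(t-z^i)\,\partial_iF(z).
\end{equation}
Every term of this sum is non-negative.

\begin{lemma}\label{lem:box}
Let $\{z_n\}$ be an admissible path for a polynomial $F$ of any degree.
There is an almost Leja sequence for a polynomial of degree at most $3$ such that $|g(\sigma_n)-g_F(z_n)|\le c/n$ for $n\ge1$.
\end{lemma}

\begin{proof}
We first lower the degree by the usual device of Lagrange multipliers.
Suppose that $F$ has degree $D\ge4$, and write $F=F_1+z^iz^jF_2$, where $z^iz^jF_2$ is one of its terms of degree $D$.
With two new variables $\alpha,\beta$, let
\[
F^*(z,\alpha,\beta)=F_1(z)+\alpha F_2(z)+\beta(z^iz^j-\alpha),\qquad \alpha_n=z_n^iz_n^j,\qquad \beta_n=F_2(z_n).
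\]
The sequences $\{\alpha_n\}$ and $\{\beta_n\}$ are slow, so there are bounded intervals containing their values and their moves.
At $(z_n,\alpha_n,\beta_n)$ we have $\partial_\alpha F^*=\partial_\beta F^*=0$ and $\nabla_zF^*=\nabla F(z_n)$.
Hence the extended path is admissible for $F^*$, and $g_{F^*}(z_n,\alpha_n,\beta_n)=g_F(z_n)$.
The polynomial $F^*$ has fewer terms of degree $D$ than $F$, and none of higher degree.
After finitely many such steps, we may assume that $F$ has degree at most $3$.

An affine change of each coordinate preserves admissibility and $g_F$, so we may also assume that $\BB=[0,1]^d$.
Let $\hat z_n=\lfloor nz_n\rfloor/n$, with the integer part taken in each coordinate, and let $a_n$ be the moves of $\{\hat z_n\}$.
Then $\hat z_1$ and all the $a_n$ belong to $\XX=\{0,1\}^d$.
Moreover, $a_n^i=0$ implies $b_n^i<1$, and $a_n^i=1$ implies $b_n^i>0$.
Since $|\hat z_n^i-z_n^i|\le1/n$ for all $i$, we deduce from \eqref{eq:admissible} that
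\begin{equation}\label{eq:rounded}
\left(\partial_iF(\hat z_n)\right)_+-a_n^i\,\partial_iF(\hat z_n)\le c/n,\qquad i=1,\dots,d.
\end{equation}
Let $P(\nu)=F\left(\sum_{x\in\XX}\nu(x)x\right)$ and $\sigma_1=\delta_{\hat z_1}$.
The barycentre of $\sigma_n$ is $\hat z_n$, so that $U(x,\sigma_n)=x\cdot\nabla F(\hat z_n)$.
Summing \eqref{eq:rounded} over $i$ gives \eqref{eq:almost}.
Also $g(\sigma_n)=g_F(\hat z_n)$, and $g_F$ is Lipschitz continuous on $\BB$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Two players}\label{sec:two}

\noindent\textsc{Proof of Theorem~\ref{theo:lower}(a).}
Suppose first that both priors are $p$.
Since $B$ is symmetric, the two players make the same choices as long as there is no tie.
Let $X=nx_n^2$, and define the vector of scores
\[
s=BX+(X(4)+X(5))\,(1,1,1,1,1)^\intercal .
\]
The best replies of the first player in round $n$ are the positions of the largest entries of $s$.
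Playing the actions $1,\dots,5$ adds to $s$ the vectors
\begin{equation}\label{eq:increments}
\begin{gathered}
(0,0,0,1,-3),\qquad (0,-16,16,3,-5),\qquad (0,16,-16,-9,7),\\
(2,4,-8,-5,3),\qquad (-2,-4,8,3,-5),
\end{gathered}
\end{equation}
respectively.
In round $1$ we have $s=(1,0,-2,-\frac74,-\frac14)$.
So action $1$ is played three times, and in round $N=4$,
\begin{equation}\label{eq:blockstart}
s=\left(1,\ 0,\ -2,\ \tfrac54,\ -2N-\tfrac54\right).
\end{equation}
Whenever \eqref{eq:blockstart} holds in a round $N$, the increments \eqref{eq:increments} give the following table.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{ll|l|c}
\text{round}&&\text{scores}&\text{action}\\ \hline
N&&(1,\ 0,\ -2,\ \frac54,\ -2N-\frac54)&4\\
N+1+2j,&0\le j\le N+1&(3,\ 4,\ -10,\ -\frac{15}4-6j,\ -2N+\frac74+2j)&2\\
N+2+2j,&0\le j\le N+1&(3,\ -12,\ 6,\ -\frac34-6j,\ -2N-\frac{13}4+2j)&3\\
3N+5&&(3,\ 4,\ -10,\ -6N-\frac{63}4,\ \frac{23}4)&5\\
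3N+6+j,&0\le j\le 6N+13&(1,\ 0,\ -2,\ -6N-\frac{51}4+j,\ \frac34-3j)&1
\end{array}
\]
In round $9N+20$ we obtain \eqref{eq:blockstart} again, with $9N+20$ in place of $N$.
This proves \eqref{eq:blocks}.
The blocks start in the rounds $N_k=(13\cdot9^k-5)/2$, $k\ge0$.

In every round, the largest score exceeds all the others by at least $1/4$.
A change of less than $1/200$ in the prior, in the $\ell^1$ norm, changes each score by less than $16/200<1/8$.
So the same actions are played, without ties, for all the priors in the theorem.

For these priors we have $s(1)>0$ in every round.
The definition of $s$ gives $s(4)+s(5)=-2n$.
If $N_k\le n<N_{k+1}$, then the actions $4$ and $5$ have each been played at least $k$ times before round $n$.
Hence
\[
\gap(x_n)\ge\frac1n\sum_{j=1}^5x_n^1(j)\left(\max s-s(j)\right)
\ge\frac{k}{n^2}\left(2\max s-s(4)-s(5)\right)\ge\frac{2k}{n}.
\]
Since $n<N_{k+1}<9^{k+2}$, we have $k>\log_9n-2$.
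For $n<4$ the asserted estimate is trivial.

Finally, action $1$ is played $3+\sum_{j<k}(6N_j+14)=(3/4+o(1))N_k$ times before round $N_k$, and not again before round $3N_k+6$.
Its frequency therefore has both $3/4$ and $1/4$ as limit points.
\qed

\subsection{Three or more players}\label{sec:three}

The idea is as follows.
As in the previous example, the play can accumulate a deficit of energy of order $\log n/n$ over a long time.
We transfer this deficit to the cubic $3\eta v^2-2v^3-\eta^3$, with $\eta^3$ of order $\log n/n$.
As a function of $v$, the cubic has the critical points $0$ and $\eta$, and its slope halfway between them is of order $\eta^2$.
The deficit is released when $v$ runs from one critical point to the other, and then the process starts again.

\medskip
\noindent\textsc{Proof of Theorem~\ref{theo:lower}(b).}
By Lemmas~\ref{lem:box}, \ref{lem:exact} and \ref{lem:polar}, applied in this order, it suffices to find a polynomial $F$ and an admissible path such that $g_F(z_n)\ge c(\log n/n)^{2/3}$ for infinitely many $n$.

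We use the nine variables
\[
\lambda\in[-2,2],\qquad v\in[-1,1],\qquad \eta,\ \kappa_+,\ \kappa_-,\ \rho_+,\ \rho_-\in[0,1],\qquad y_+,\ y_-\in[-M,M],
\]
where $M$ is chosen below.
With $W(\lambda)=3\lambda^2-2\lambda^3$, let
\[
F=W(\lambda)\left(\kappa_+-\kappa_-+3\eta v^2-2v^3-\eta^3\right)
+y_+(\kappa_+-\rho_+)+y_-(\kappa_--\rho_-)-\kappa_+-\kappa_- .
\]
We omit the time index $n$ from the variables.
The first seven variables start at $0$.
We specify their moves, and every move that is not mentioned is $0$.
Recall that a move $b$ of a variable $z$ adds $b$ to $nz$.
We will have $0\le\lambda\le1$, and hence $0\le W(\lambda)\le1$, at all times.

\medskip
\emph{The variables $\kappa_\pm,\rho_\pm,y_\pm$.}
The variable $\kappa_\pm$ makes the move $1$ at some of the times $4^j$, to be listed below.
Whenever it does so, $\rho_\pm$ makes the move $1$ at time $2\cdot4^j$.
Let $\chi_n=\cos^2\left(\frac\pi2\log_2n\right)$.
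This is a slow sequence, equal to $1$ at the times $4^j$ and to $0$ at the times $2\cdot4^j$.
We set
\[
y_\pm=\chi_n\left(1\mp W(\lambda)\right).
\]
These two sequences are slow, and we choose $M$ to bound their values and their moves.
Along the path,
\[
\frac{\partial F}{\partial\kappa_\pm}=-(1-\chi_n)(1\mp W(\lambda)),\qquad
\frac{\partial F}{\partial\rho_\pm}=-\chi_n(1\mp W(\lambda)),\qquad
\frac{\partial F}{\partial y_\pm}=\kappa_\pm-\rho_\pm\in\{0,1/n\}.
\]
The first two expressions are never positive, and they vanish whenever the corresponding variable makes a non-zero move.
So \eqref{eq:admissible} holds for these six variables.

\medskip
\emph{The variables $\lambda,v,\eta$.}
We have
\begin{equation}\label{eq:three}
\begin{gathered}
\frac{\partial F}{\partial\lambda}=6\lambda(1-\lambda)\left(\kappa_+-\kappa_-+3\eta v^2-2v^3-\eta^3\right),\\
\frac{\partial F}{\partial v}=6W(\lambda)\,v(\eta-v),\qquad
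\frac{\partial F}{\partial\eta}=3W(\lambda)(v^2-\eta^2).
\end{gathered}
\end{equation}
These derivatives vanish for $n<4$.
We divide the remaining times into the cycles $4^J\le n<4^{4J}$, where $J=1,4,16,\dots$.
For a given cycle, let
\[
N=4^{2J},\qquad N'=2\cdot4^{3J},\qquad H=\lfloor(JN^2)^{1/3}\rfloor .
\]
Since $8J\le N$, we have $2\le H\le N/2$.
At the start of the cycle, $\lambda=0$, $\kappa_+=\kappa_-$, and $nv=n\eta$ is an integer between $0$ and $H$.
This is true for the first cycle, and we will see that it is passed on to the next.
The cycle has five phases.

\begin{enumerate}
\item $4^J\le n<N$.
The variable $\kappa_+$ makes the move $1$ at the times $4^j$, $J\le j<2J$.
The variable $v$ makes the move $-1$ until $nv=0$, and $\eta$ makes the move $1$ until $n\eta=H$.
There is enough time, because $N-4^J\ge N/2\ge H$.
Since $\lambda=0$, all the derivatives in \eqref{eq:three} vanish.

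\item $N\le n<2N$.
The variable $\lambda$ makes the move $2$, so that $\lambda=2(1-N/n)$ reaches $1$ at time $2N$.
Here $v=0$, and so $\partial F/\partial v=0$ and $\partial F/\partial\eta\le0$.
Also
\[
\frac{\partial F}{\partial\lambda}=6\lambda(1-\lambda)\left(\frac Jn-\frac{H^3}{n^3}\right)\ge0 .
\]
The move of $\lambda$ is the right endpoint of its interval, and the move of $\eta$ is the left endpoint of its interval.
So \eqref{eq:admissible} holds.

\item $2N\le n<2N+H$.
The variable $\lambda$ makes the move $1$, and so stays at $1$.
The variable $v$ makes the move $1$, the right endpoint of its interval, and $nv$ goes from $0$ to $H$.
Since $0\le v\le\eta$, we have $\partial F/\partial\lambda=0$, $\partial F/\partial v\ge0$ and $\partial F/\partial\eta\le0$.
Again \eqref{eq:admissible} holds.

\item $2N+H\le n<N'$.
The variable $\lambda$ continues to make the move $1$, and $\kappa_-$ makes the move $1$ at the times $4^j$, $2J<j\le3J$.
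Since $\lambda=1$ and $v=\eta$, all the derivatives in \eqref{eq:three} vanish.

\item $N'\le n<4^{4J}$.
The variable $\lambda$ makes the move $-1$ until it reaches $0$, which happens at time $2N'\le4^{4J}$.
Since $\kappa_+=\kappa_-$ and $v=\eta$, all the derivatives in \eqref{eq:three} vanish.
\end{enumerate}

At time $4^{4J}$ we have $\lambda=0$, $\kappa_+=\kappa_-$ and $nv=n\eta=H$.
As $H$ increases with $J$, the next cycle can start.
Thus the path is admissible.

Now let $n=2N+\lfloor H/2\rfloor$, a time in the third phase.
Then $2N\le n\le3N$ and $v\le1/2$.
Keeping only the term of \eqref{eq:gF} that belongs to $v$, we obtain
\[
g_F(z_n)\ge(1-v)\frac{\partial F}{\partial v}\ge\frac{3\lfloor H/2\rfloor\lceil H/2\rceil}{n^2}\ge\frac{H^2}{2n^2}
\ge c\left(\frac JN\right)^{2/3}\ge c\left(\frac{\log n}{n}\right)^{2/3},
\]
because $J=\log_{16}N$.
There is one such $n$ in every cycle.
\qed

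\section{Proofs}\label{sec:proofs}

We need two standard facts about semialgebraic sets; see \cite{BCR} and \cite[Chapter~6]{vdD}.
First, a semialgebraic family of non-empty sets has a semialgebraic selection.
Second, a bounded semialgebraic function on an interval $(0,t_0)$ is given, for small $t>0$, by a convergent power series in $t^{1/q}$ for some integer $q\ge1$ (Puiseux's theorem).

For a concave energy, comparison with a maximizer gives $\max_\PP P-P(\nu)\le g(\nu)$.
The next lemma takes the place of this inequality.
It is essential that the coefficient of $g(\nu)$ is exactly $1$.

\begin{lemma}\label{lem:loja}
Let $P$ be a polynomial and $\Gamma\in\RR$.
There are $\theta>0$ and $c>0$ such that
\begin{equation}\label{eq:loja}
\Gamma-P(\nu)\le g(\nu)+c\left(\Gamma-P(\nu)\right)_+^{1+\theta},\qquad \nu\in\PP .
\end{equation}
\end{lemma}

\begin{proof}
Write $t=\Gamma-P(\nu)$.
Since $g\ge0$, the estimate is trivial for $t\le0$.
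For any fixed $t_0,\theta>0$, it holds for $t\ge t_0$ if $c\ge t_0^{-\theta}$.
So we need only consider small $t>0$.
The set $P(\PP)$ is an interval.
Hence the sets $\{\nu\in\PP:P(\nu)=\Gamma-t\}$ are either empty for all small $t>0$, and there is nothing to prove, or non-empty for all small $t>0$.

In the second case, let $\nu_t$ minimize $g$ on this compact set.
Since $g$ is semialgebraic, we may choose $\nu_t$ to be a semialgebraic function of $t$.
Thus, for some $q\ge1$ and small $t>0$,
\[
\nu_t(x)=\sum_{k=0}^\infty\alpha_k(x)t^{k/q},\qquad
t\nu_t'(x)-\nu_t(x)=\sum_{k=0}^\infty\left(\frac kq-1\right)\alpha_k(x)t^{k/q},\qquad x\in\XX,
\]
where the prime denotes the derivative in $t$.
As $\nu_t(x)\ge0$, the first non-zero coefficient $\alpha_k(x)$, if there is one, is positive.
If its index is less than $q$, then the second series is negative for small $t$.
In all other cases, that series has no non-zero term with $k\le q$.
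Therefore, for small $t>0$,
\begin{equation}\label{eq:puiseux}
t\nu_t'(x)\le\nu_t(x)+ct^{1+1/q},\qquad x\in\XX .
\end{equation}

Let $\Delta_t(x)=\max_yU(y,\nu_t)-U(x,\nu_t)$.
These numbers are non-negative and bounded, and $g(\nu_t)=\sum_x\nu_t(x)\Delta_t(x)$.
We differentiate $P(\nu_t)=\Gamma-t$ and use $\sum_x\nu_t'(x)=0$ to obtain $\sum_x\nu_t'(x)\Delta_t(x)=1$.
Multiplying \eqref{eq:puiseux} by $\Delta_t(x)$ and summing over $x$, we get $t\le g(\nu_t)+ct^{1+1/q}$.
By the choice of $\nu_t$, this proves \eqref{eq:loja} with $\theta=1/q$.
\end{proof}

From now on we fix an almost Leja sequence for $P$, and write
\[
h_n=ng(\sigma_n).
\]
We put $\gamma=0$ if $P$ has degree at most $2$, and $\gamma=1$ otherwise.
Since $\sigma_{n+1}-\sigma_n=(\delta_{a_n}-\sigma_n)/(n+1)$, Taylor's formula and \eqref{eq:almost} give
\begin{equation}\label{eq:step}
P(\sigma_{n+1})-P(\sigma_n)\ge\frac{U(a_n,\sigma_n)-U(\sigma_n,\sigma_n)}{n+1}-\frac{c}{(n+1)^2}\ge\frac{h_n-c_1}{n(n+1)} .
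\end{equation}
This is the inequality behind \eqref{eq:MS}.
Since $g$ is bounded and Lipschitz continuous, we also have
\begin{equation}\label{eq:lip}
|h_{n+1}-h_n|\le g(\sigma_{n+1})+n\,|g(\sigma_{n+1})-g(\sigma_n)|\le c .
\end{equation}

The next theorem estimates the energy, and with it the means of $\{h_n\}$.

\begin{theorem}\label{theo:energy}
The limit $\Gamma=\lim_{n\to\infty}P(\sigma_n)$ exists, and for $n\ge2$,
\begin{equation}\label{eq:cesaro}
|\Gamma-P(\sigma_n)|\le c\,\frac{\log n}{n},\qquad
\sum_{j=n}^\infty\frac{h_j}{j(j+1)}\le c\,\frac{\log n}{n}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:step}, the bounded sequence $P(\sigma_n)-c_1/n$ is non-decreasing.
So $\Gamma$ exists, and $d_n=\Gamma-P(\sigma_n)\to0$.
Summing \eqref{eq:step}, we obtain
\begin{equation}\label{eq:tail}
0\le\sum_{j=n}^\infty\frac{h_j}{j(j+1)}\le d_n+\frac{c_1}{n}.
\end{equation}
It therefore suffices to prove that $e_n=n(d_n)_+$ is $O(\log n)$.

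By \eqref{eq:step} and Lemma~\ref{lem:loja},
\[
(n+1)d_{n+1}\le nd_n+\left(d_n-g(\sigma_n)\right)+\frac{c_1}{n}\le nd_n+c\,(d_n)_+^{1+\theta}+\frac{c_1}{n}.
\]
Hence, with $\varepsilon_n=c\,(d_n)_+^\theta$,
\begin{equation}\label{eq:recursion}
e_{n+1}\le\left(1+\frac{\varepsilon_n}{n}\right)e_n+\frac{c_1}{n}.
\end{equation}
For large $n$ we have $\varepsilon_n\le1/2$, and then $e_{n+1}+2c_1\le(1+\frac1{2n})(e_n+2c_1)$.
This gives $e_n=O(n^{1/2})$, and so $\varepsilon_n=O(n^{-\theta/2})$.
Consequently, the product $\Pi=\prod_{n\ge1}(1+\varepsilon_n/n)$ is finite.
Using \eqref{eq:recursion} once more, we conclude that $e_n\le\Pi\left(e_1+c_1\sum_{j<n}1/j\right)=O(\log n)$.
\end{proof}

Our Tauberian condition is an approximate form of the Hermite--Hadamard inequality for convex functions.
To read it in this way, note that
\begin{equation}\label{eq:weights}
\sum_{j=k}^{l-1}\frac1{j(j+1)}=\frac{l-k}{kl}.
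\end{equation}

\begin{lemma}\label{lem:convex}
For all $1\le k<l$,
\begin{equation}\label{eq:convex}
\sum_{j=k}^{l-1}\frac{h_j}{j(j+1)}\le\frac{l-k}{kl}\left(\frac{h_k+h_l}{2}+c_1+c\gamma\,\frac{(l-k)^2}{l}\right).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu=(l-k)^{-1}\sum_{j=k}^{l-1}\delta_{a_j}\in\PP$.
Then $l\sigma_l=k\sigma_k+(l-k)\mu$, so that
\begin{equation}\label{eq:twoways}
\sigma_l-\sigma_k=\frac{l-k}{l}\,(\mu-\sigma_k)=\frac{l-k}{k}\,(\mu-\sigma_l).
\end{equation}
Let $\varphi(t)=P(\sigma_k+t(\sigma_l-\sigma_k))$ for $0\le t\le1$.
For every $\nu\in\PP$ we have $U(\mu,\nu)-U(\nu,\nu)\le g(\nu)$.
Using the two expressions in \eqref{eq:twoways} at the two endpoints, we obtain
\[
\varphi'(0)\le\frac{l-k}{l}\,g(\sigma_k)=\frac{l-k}{kl}\,h_k,\qquad
\varphi'(1)\le\frac{l-k}{k}\,g(\sigma_l)=\frac{l-k}{kl}\,h_l .
\]
Also, by \eqref{eq:twoways},
\[
\max_{[0,1]}|\varphi'''|\le c\gamma\left(\frac{l-k}{l}\right)^3\le c\gamma\,\frac{l-k}{kl}\cdot\frac{(l-k)^2}{l}.
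\]
The trapezoidal rule for $\int_0^1\varphi'(t)\,dt$ has an error of at most $\frac1{12}\max|\varphi'''|$.
Hence
\[
P(\sigma_l)-P(\sigma_k)\le\frac{l-k}{kl}\left(\frac{h_k+h_l}{2}+c\gamma\,\frac{(l-k)^2}{l}\right).
\]
We now sum \eqref{eq:step} over $k\le n<l$ and use \eqref{eq:weights} to arrive at \eqref{eq:convex}.
\end{proof}

\begin{lemma}\label{lem:tauber}
For $n\ge4$ and every integer $L$ with $1\le L\le n/2$,
\begin{equation}\label{eq:tauber}
h_n\le c\left(\frac{n\log n}{L}+\gamma\,\frac{L^2}{n}\right),
\end{equation}
where $c$ is independent of $n$ and $L$.
\end{lemma}

\begin{proof}
By \eqref{eq:cesaro}, $\sum_{n/2\le j\le2n}h_j\le c_2n\log n$.
Let $y_0=c_2n\log n/L$.
For $y\ge y_0$, let $R(y)$ be the largest interval of integers that contains $n$ and on which $h_j>y$.
If $h_n\le y$, let $R(y)$ be empty.
The sets $R(y)$ decrease as $y$ increases.

We have $|R(y_0)|<L$.
Otherwise $R(y_0)$ would contain $L$ consecutive integers including $n$.
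These would lie in $[n/2,2n]$, and the sum of $h_j$ over them would exceed $Ly_0=c_2n\log n$.

Suppose that $y\ge y_0$ and $r=|R(y)|\ge1$, and write $R(y)=\{k+1,\dots,l-1\}$.
Since $r<L$, we have $n/2\le k<l\le2n$.
Also $l-k=r+1\le2r$.
By the maximality of $R(y)$, we have $h_k\le y$ and $h_l\le y$, while $h_k\ge y-c$ by \eqref{eq:lip}.
From \eqref{eq:convex} and \eqref{eq:weights},
\[
\sum_{j=k}^{l-1}\frac{h_j-y}{j(j+1)}\le\frac{l-k}{kl}\left(c_1+c\gamma\,\frac{(l-k)^2}{l}\right)\le\frac{cr}{n^2}\left(1+\gamma\,\frac{r^2}{n}\right).
\]
The term with $j=k$ is at least $-c/n^2$.
All the other terms are positive, and have $j(j+1)\le4n^2$.
Therefore
\[
\sum_{j\in R(y)}(h_j-y)\le c_3\,r\left(1+\gamma\,\frac{r^2}{n}\right).
\]
By Markov's inequality,
\begin{equation}\label{eq:halving}
\left|R\left(y+2c_3(1+\gamma r^2/n)\right)\right|\le r/2 .
\end{equation}
This is also true if $r=0$.

Define recursively $r_i=|R(y_i)|$ and $y_{i+1}=y_i+2c_3(1+\gamma r_i^2/n)$.
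By \eqref{eq:halving}, $r_i<2^{-i}L$.
For $I=\lceil\log_2L\rceil$, the set $R(y_I)$ is therefore empty, and so
\[
h_n\le y_I\le y_0+2c_3\left(I+\frac43\,\gamma\,\frac{L^2}{n}\right).
\]
Since $I\le\log_2n\le cn\log n/L$, this proves \eqref{eq:tauber}.
\end{proof}

\noindent\textsc{Proof of Theorem~\ref{theo:leja}.}
Since $g(\sigma_k)=(k+1)\cdot h_k/(k(k+1))$, the second estimate in \eqref{eq:lejamain} follows from \eqref{eq:cesaro}.
As $g$ is bounded, it suffices to prove the other two estimates for large $n$.
Taking $L=\lceil n^{2/3}(\log n)^{1/3}\rceil$ in \eqref{eq:tauber}, we obtain $h_n\le cn^{1/3}(\log n)^{2/3}$, which is the first estimate in \eqref{eq:lejamain}.
If $\gamma=0$, we take $L=\lfloor n/2\rfloor$ instead, and obtain $h_n\le c\log n$.
\qed

\medskip
\noindent\textsc{Proof of Theorem~\ref{theo:upper}.}
Apply Theorem~\ref{theo:leja} to the Leja sequence in Example~\ref{ex:game}.
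For part (b), replace $P$ by a polynomial of degree at most $2$ that agrees with it on $\PP$.
\qed

\end{document}
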